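\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\KG}{\operatorname{KG}}

\begin{document}

\title{A Short Consistency Proof for Collaborative Bayesian Optimization via Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who cannot pool their data can still optimize a black-box function together by sharing Gaussian process (GP) models. Zhan, Zhang, Righter, Zheng, and Anderson proposed such a method, the collaborative knowledge gradient (Co-KG), and their main theorem is its almost sure consistency. We give a short, self-contained proof of this theorem. The law of large numbers shows that each agent learns the objective at one point, and a single limit in the server's optimality condition spreads this knowledge to every point. The proof uses only the definition of the local models through posterior means and covariances, and none of the GP regression formulas. It applies to every prior with continuous sample paths and extends to constant collaboration weights. On a finite grid, we also prove consistency for models computed by the regression formulas, whether or not these are exact posteriors.
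\end{abstract}

\section{Introduction}

Tuning a controller or designing a material often means maximizing a function that can only be probed by costly, noisy experiments. Bayesian optimization (BO) places a Gaussian process (GP) prior on the function and lets an acquisition function choose each experiment. The knowledge gradient (KG) \cite{fpd} is one such function. It scores an experiment by the expected rise in the maximum of the posterior mean.

When several agents run the experiments, their data may have to stay private. Zhan et al.\ \cite{zhan} let a server merge the agents' GP models into a Wasserstein barycenter. The server assigns experiments by maximizing Co-KG, a weighted sum of the parallel KG \cite{wu} of the barycenter and the KG of each local model. Their main result \cite[Theorem 2]{zhan} states that the recommended point is asymptotically optimal. Its proof imports three results on GP posteriors from \cite{ding,bbg}, and then plays an upper bound on KG against a lower bound obtained from an explicit Gaussian integral. This leads to our question: \emph{Can the consistency of Co-KG be read directly from its optimality condition?}

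\textbf{Contribution.} We show that it can.
\begin{itemize}[leftmargin=*]
\item We prove the consistency theorem in three short steps, after two lemmas that are proved from textbook facts. No result on GP posteriors or sequential design is imported. We need no estimate of a posterior variance and no closed form for KG.
\item The argument uses less than the original. It does not need a stationary or monotone kernel, or Gaussian local posteriors. A few more lines remove the requirement that the collaboration weights diverge.
\item On a finite grid, the same steps apply to the GP regression formulas, without the premise of \cite{zhan} that these formulas give the exact local posteriors. Section~\ref{sec.main} explains this premise and what remains open without it.
\end{itemize}

\subsection{Related Literature}
Consistency of KG for one agent was established in \cite{fpd} on finite sets, and by Bect, Bachoc, and Ginsbourger \cite{bbg} on compact sets. The latter is the closest earlier work besides \cite{zhan}. We take two ideas from it: posterior moments converge as Banach-valued martingales, and a model with zero KG is uncertain only about an additive constant. Both also appear in \cite{brb,bcb}. The theorem of \cite{bbg} allows approximate maximizers, but it rests on a general theory of uncertainty functionals and requires each query to be determined by the learner's own past. Queries assigned by the Co-KG server need not have this property. Our law of large numbers argument replaces that theory and does not depend on who chooses the queries.

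The use of an accumulation point of the queries comes from \cite{scott,ding}, and dividing the central term by its diverging weight comes from \cite{zhan}. The representation of a barycenter as an average of coupled variables is due to Agueh and Carlier \cite{ac}; see \cite{mpz,mf} for barycenters of GPs. Weighted barycenters for collaborative BO are studied empirically in \cite{ca}.

\section{Problem Statement \& Main Procedure}\label{sec.main}

We recall the setting of \cite{zhan}. There are $N$ agents who seek the maximum of $f\sim\mathcal{GP}(0,K)$ on $\X\subset\mathbb{R}^d$. In iteration $t=0,1,\ldots$, the server picks $\bx_t=(x_{1,t},\ldots,x_{N,t})$, and agent $n$ observes
\[
y_{n,t}=f(x_{n,t})+\epsilon_{n,t}.
\]
The errors are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$. Those of iteration $t$ are independent of $f$ and of the history up to and including the choice of $\bx_t$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

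Let $\cS_{n,t}$ be the list of query--observation pairs held by agent $n$ after a finite warm-up and $t$ iterations. Its posterior mean and posterior kernel are
\begin{equation}\label{eq.post}
\begin{aligned}
\mu_{n,t}(x)&=\E[f(x)\mid\cS_{n,t}],\\
K_{n,t}(x,z)&=\operatorname{Cov}(f(x),f(z)\mid\cS_{n,t}),
\end{aligned}
\end{equation}
and its local model is $\nu_{n,t}=\mathcal{GP}(\mu_{n,t},K_{n,t})$. The central model $\mathcal{GP}(\mu^c_t,K^c_t)$ is a Wasserstein barycenter of the local models, that is, a minimizer of
\begin{equation}\label{eq.bary}
\nu\longmapsto\sum_{n=1}^N W_2^2(\nu,\nu_{n,t})
\end{equation}
over probability laws on $L^2(\X)$. Here $W_2^2(\nu,\nu')$ is the least value of $\E\|g-h\|_{L^2}^2$ over couplings of $g\sim\nu$ and $h\sim\nu'$. So that a continuous mean and kernel have well-defined point values, the measure underlying $L^2(\X)$ is finite with full support. Examples are Lebesgue measure on a box and counting measure on a grid.

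For a continuous mean $\mu$, a continuous covariance kernel $k$, and a batch $\bx\in\X^q$, put
\[
s(z)=\big(k(\bx,\bx)+\sigma^2I_q\big)^{-1/2}k(\bx,z)\in\mathbb{R}^q.
\]
With $\xi\sim\mathcal{N}(0,I_q)$, the knowledge gradient of $\mathcal{GP}(\mu,k)$ is
\begin{equation}\label{eq.kg}
\KG(\bx;\mu,k)=\E_\xi\max_{z\in\X}\{\mu(z)+s(z)^\top\xi\}-\max_{\X}\mu .
\end{equation}
Let $\alpha^c_t=\KG(\,\cdot\,;\mu^c_t,K^c_t)$ with $q=N$, and let $\alpha_{n,t}=\KG(\,\cdot\,;\mu_{n,t},K_{n,t})$ with $q=1$. Up to a term that does not depend on $\bx$, Co-KG is
\begin{equation}\label{eq.cokg}
\alpha^c_t(\bx)+\beta_t\sum_{n=1}^N\alpha_{n,t}(x_n),
\end{equation}
where $\beta_t>0$. Algorithm~\ref{alg} gives the procedure. Ties are broken in any measurable way.

\begin{algorithm}[ht]
\caption{The Co-KG procedure of \cite{zhan}.}\label{alg}
\begin{algorithmic}[1]
\STATE Agent $n$ gathers its warm-up data $\cS_{n,0}$, for each $n$.
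\FOR{$t=0,\ldots,T-1$}
\STATE The server forms the barycenter of $\nu_{1,t},\ldots,\nu_{N,t}$.
\STATE It picks a maximizer $\bx_t\in\X^N$ of (\ref{eq.cokg}).
\STATE Agent $n$ appends $(x_{n,t},y_{n,t})$ to its data, for each $n$.
\ENDFOR
\STATE Return $\hat x_T$, where $(\hat n,\hat x_T)$ maximizes $\mu_{n,T}(x)$ over $(n,x)$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}[\cite{zhan}]\label{ass}
The set $\X$ is compact, and $K(x,z)=\tau^2\rho(x-z)$ with $\tau>0$. The function $\rho\geq0$ is continuous, even in each coordinate, and decreasing in each coordinate on the positive orthant. It equals $1$ at the origin and vanishes at infinity. For some $C,\varepsilon>0$ and all small $\delta\neq0$,
\[
1-\rho(\delta)\leq C\,\big|\log|\delta|\big|^{-1-\varepsilon}.
\]
\end{assumption}

A centered GP on a compact subset of $\mathbb{R}^d$ whose kernel obeys this logarithmic bound has a continuous version \cite[Theorem 1.4.1]{at}, which we use throughout. By Fernique's theorem \cite{fernique}, the supremum norm of a continuous GP on a compact set has finite moments of all orders. All that we need from Assumption~\ref{ass} is therefore
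\begin{equation}\label{eq.need}
\X\text{ is compact},\quad f\in C(\X),\quad \E\|f\|^2<\infty .
\end{equation}

\begin{theorem}[Theorem 2 of \cite{zhan}]\label{thm.main}
Suppose that Assumption~\ref{ass}, or just (\ref{eq.need}), holds and that $\beta_t\to\infty$. Then the output of Algorithm~\ref{alg} satisfies
\[
\lim_{T\to\infty}f(\hat x_T)=\max_{x\in\X}f(x)\quad\text{almost surely.}
\]
\end{theorem}

The idea is as follows. An agent's queries accumulate at some point $a$, so in the limit the agent knows $f(a)$ and its KG at $a$ is zero. The queries nearly maximize its KG, so the limiting KG is zero at every $x$. This forces the limiting covariance of $f(x)$ and $f(z)$ to be the same for all $z$, and at $z=a$ that covariance is zero. The full proof is in Section~\ref{sec.proof}. It also gives an extension that covers the choice $\beta_t=1$ tested in \cite{zhan}.

\begin{proposition}\label{prop.beta}
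In Theorem~\ref{thm.main}, the condition $\beta_t\to\infty$ can be weakened to $\limsup_t\beta_t>0$.
\end{proposition}

\textbf{Scope.} In \cite{zhan}, the local model is defined as the posterior given the agent's data, and its moments (\ref{eq.post}) are taken to equal the regression formulas
\begin{equation}\label{eq.reg}
\begin{aligned}
&K(x,X)\big(K(X,X)+\sigma^2I\big)^{-1}Y,\\
&K(x,z)-K(x,X)\big(K(X,X)+\sigma^2I\big)^{-1}K(X,z),
\end{aligned}
\end{equation}
where $X$ and $Y$ list the agent's queries and observations. For one agent this equality is a standard fact. For several agents it is a premise of the model, because a query may carry information from the other agents' data. The proof in \cite{zhan} uses both descriptions, and ours uses only (\ref{eq.post}). Thus Theorem~\ref{thm.main} gives the theorem of \cite{zhan} in the model posed there, and it holds for (\ref{eq.post}) whether or not the premise does.

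One may also run (\ref{eq.reg}) when it differs from (\ref{eq.post}). This is a separate question, since least squares can be inconsistent under adaptive designs even when its nominal variance vanishes \cite{lw}. For infinite $\X$, neither our proof nor that of \cite{zhan} answers it. The next section answers it on grids.

\section{Implementation}

The implementation in \cite{zhan} restricts the models and the queries to a finite grid $\X_D$ and computes the local models by (\ref{eq.reg}). We treat this version with the expectations in (\ref{eq.kg}) evaluated exactly.

\begin{theorem}\label{thm.grid}
Let $\X_D$ be a finite set on which the prior kernel matrix is nonsingular, and let $\limsup_t\beta_t>0$. Run Algorithm~\ref{alg} on $\X_D$, with (\ref{eq.reg}) in place of (\ref{eq.post}). The warm-up points may lie off the grid. Then, almost surely, $\hat x_T$ maximizes $f$ over $\X_D$ for all large $T$.
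\end{theorem}

The nonsingularity condition holds on every grid for the radial basis function kernel.

\section{Conclusion}
The consistency of Co-KG follows from one point at which each agent learns the objective and one limit in the server's optimality condition. The barycenter enters only through a bound on its variance. It remains open whether Theorem~\ref{thm.grid} has an analogue on infinite feasible sets.

\onecolumn

\section{Proof of Theoretical Results}\label{sec.proof}

We use three scalar facts from \cite[Chapters 12 and 14]{williams}. An $L^2$-bounded martingale converges almost surely (a.s.). If $\sum_j u_j/j$ converges, then $(u_1+\cdots+u_j)/j\to0$ (Kronecker's lemma). If $Z$ is integrable and $\mathcal{F}_t\uparrow\mathcal{F}_\infty$, then $\E[Z\mid\mathcal{F}_t]\to\E[Z\mid\mathcal{F}_\infty]$ a.s.\ (L\'evy's theorem).

Two properties of KG are immediate from (\ref{eq.kg}). First,
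\begin{equation}\label{eq.bound}
0\leq\KG(\bx;\mu,k)\leq\E|\xi|\,\max_z|s(z)|\leq\frac{q}{\sigma}\max_{i}\|k(x_i,\cdot)\| ,
\end{equation}
where the lower bound comes from taking $z$ to be a maximizer of $\mu$. Second, KG is jointly continuous in $(\bx,\mu,k)$, with the supremum norm on $\mu$ and $k$. Indeed, it is Lipschitz in $(\mu,s)$ for that norm, and $s$ depends continuously on $(\bx,k)$ because $\sigma>0$.

The first lemma concerns one agent and holds however its queries are chosen. Let $\cS_{n,\infty}$ be the agent's entire record, and define $\mu_{n,\infty}$ and $K_{n,\infty}$ by (\ref{eq.post}). All conditional moments are computed from regular conditional laws of $f$ on $C(\X)$, so they are continuous by (\ref{eq.need}) and dominated convergence. By an accumulation point of a sequence we mean the limit of a subsequence.

\begin{lemma}\label{lem.local}
For each $n$, almost surely:
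\begin{enumerate}[label=(\alph*)]
\item $\mu_{n,t}\to\mu_{n,\infty}$ and $K_{n,t}\to K_{n,\infty}$ uniformly;
\item $K_{n,\infty}(a,\cdot)=0$ for every accumulation point $a$ of $(x_{n,t})_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $n$ and write $\E_t=\E[\,\cdot\mid\cS_t]$.

(a) Let $Z$ be either $f\in C(\X)$ or $f\otimes f\in C(\X^2)$. For any finitely-valued random element $Z'$ of the same space, L\'evy's theorem gives $\E_tZ'\to\E_\infty Z'$ in norm, and hence
\[
\limsup_t\|\E_tZ-\E_\infty Z\|\leq\lim_t\E_t\|Z-Z'\|+\E_\infty\|Z-Z'\|=2\,\E_\infty\|Z-Z'\| .
\]
The right side has mean $2\E\|Z-Z'\|$, which can be made arbitrarily small because the space is separable and $\E\|Z\|<\infty$. So the left side is zero a.s. This proves (a), as $\mu_t=\E_tf$ and $K_t=\E_t(f\otimes f)-\mu_t\otimes\mu_t$.

(b) Let $B$ be an open ball with rational center and radius, and let $m_t$ count the indices $j\leq t$ with $x_j\in B$. Since $x_t$ is chosen before $\epsilon_t$ is drawn, the partial sums of $\sum_{t:\,x_t\in B}\epsilon_t/m_t$ form a martingale with variance at most $\sigma^2\sum_{j\geq1}j^{-2}$, and so converge a.s. By Kronecker's lemma, if $B$ is visited infinitely often, the running average of the errors incurred in $B$ tends to zero. The upper limit $\ell_B$ of the running average of the observations made in $B$ then satisfies
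\[
\inf_{B\cap\X}f\leq\ell_B\leq\sup_{B\cap\X}f .
\]
With probability one this holds for all rational balls that are visited infinitely often. It therefore holds with conditional probability one given almost every record $\cS_\infty$. Fix such a record, which determines the numbers $\ell_B$, and let $a$ be an accumulation point of its queries. Choose rational balls $B_i\ni a$ with radii tending to zero. Each is visited infinitely often, so continuity gives $f(a)=\lim_i\ell_{B_i}$. Thus $f(a)$ is constant under the conditional law, and its covariance with every $f(z)$ is zero.
\end{proof}

The second lemma is all that we need about the barycenter. Its proof is the averaging argument of \cite{ac}.

\begin{lemma}\label{lem.bary}
The central model has a continuous mean and kernel, and $K^c_t(x,x)\leq\frac1N\sum_{n}K_{n,t}(x,x)$ for all $x\in\X$.
\end{lemma}

\begin{proof}
Hold the local models fixed. Draw $g$ from the barycenter and, given $g$, draw each $h_n\sim\nu_{n,t}$ according to an optimal coupling. With $\bar h=\frac1N\sum_nh_n$,
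\[
\sum_n\E\|g-h_n\|_{L^2}^2=\sum_n\E\|\bar h-h_n\|_{L^2}^2+N\,\E\|g-\bar h\|_{L^2}^2 .
\]
The left side is the minimum of (\ref{eq.bary}), and the sum on the right is at least the value of (\ref{eq.bary}) at the law of $\bar h$. Hence $g=\bar h$ a.s. Each $h_n$ has a continuous mean and kernel, so its Karhunen--Lo\`eve series represents it as a mean-square continuous process. Then $\bar h$ is mean-square continuous too, and $\operatorname{Var}\bar h(x)\leq\frac1N\sum_n\operatorname{Var}h_n(x)$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
In Steps 1 and 2 we fix an outcome for which Lemma~\ref{lem.local} holds for all agents. We also fix an agent $n$ and an accumulation point $a$ of its queries, which exists by compactness. Write $\mu=\mu_{n,\infty}$ and $k=K_{n,\infty}$.

\emph{Step 1: the limiting KG is zero everywhere.} Replacing the $n$-th entry of $\bx_t$ by any $x\in\X$ cannot increase (\ref{eq.cokg}). Since $\alpha^c_t\geq0$, this gives
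\begin{equation}\label{eq.opt}
\alpha_{n,t}(x)\leq\alpha_{n,t}(x_{n,t})+\alpha^c_t(\bx_t)/\beta_t .
\end{equation}
By (\ref{eq.bound}), Cauchy--Schwarz, and Lemma~\ref{lem.bary}, we have $\alpha^c_t(\bx_t)\leq\frac{N}{\sigma}\max_m\|K_{m,t}\|$. This is bounded in $t$ by Lemma~\ref{lem.local}(a), so the last term of (\ref{eq.opt}) tends to zero. Let $t\to\infty$ along a subsequence with $x_{n,t}\to a$. By continuity of KG,
\[
0\leq\KG(x;\mu,k)\leq\KG(a;\mu,k)\leq\|k(a,\cdot)\|/\sigma=0 .
\]

\emph{Step 2: if $\KG(x;\mu,k)=0$, then $k(x,x)=0$.} Let $z^*$ maximize $\mu$, and recall that $s(z)=k(x,z)/\sqrt{k(x,x)+\sigma^2}$. For any $z\in\X$, keep only the two points $z$ and $z^*$ in the first maximum of (\ref{eq.kg}). Since $\E\xi=0$,
\[
0=\KG(x;\mu,k)\geq\E_\xi\max\big\{0,\ \mu(z)-\mu(z^*)+(s(z)-s(z^*))\,\xi\big\}.
\]
A normal variable is unbounded in both directions, so the right side is positive unless $s(z)=s(z^*)$. Hence $k(x,\cdot)$ is constant, and $k(x,x)=k(x,a)=0$.

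\emph{Step 3: the output is asymptotically optimal.} By Steps 1 and 2, for every $n$ and $x$,
\[
\E\big[(f(x)-\mu_{n,\infty}(x))^2\big]=\E\,K_{n,\infty}(x,x)=0 .
\]
So, almost surely, the continuous functions $f$ and $\mu_{n,\infty}$ agree on a countable dense set, and hence everywhere. By Lemma~\ref{lem.local}(a), $e_T=\max_n\|\mu_{n,T}-f\|\to0$ a.s. Finally,
\[
\max_\X f\geq f(\hat x_T)\geq\mu_{\hat n,T}(\hat x_T)-e_T=\max_\X\mu_{\hat n,T}-e_T\geq\max_\X f-2e_T . \qedhere
\]
\end{proof}

The proof of the main theorem is now complete. We turn to the two additional results.

\begin{proof}[Proof of Proposition~\ref{prop.beta}]
Pass to a subsequence along which $\beta_t$ stays away from zero and $\bx_t\to(a_1,\ldots,a_N)$. Divergence of $\beta_t$ was used only to remove the last term of (\ref{eq.opt}), so it suffices to show that $\alpha^c_t(\bx_t)\to0$ along this subsequence. Swapping entries $m$ and $n$ of $\bx_t$ leaves $\alpha^c_t$ unchanged. By optimality, (\ref{eq.bound}), and Lemma~\ref{lem.local},
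\[
0\leq\alpha_{m,t}(x_{n,t})+\alpha_{n,t}(x_{m,t})\leq\alpha_{m,t}(x_{m,t})+\alpha_{n,t}(x_{n,t})\longrightarrow0 .
\]
Thus $\KG(a_n;\mu_{m,\infty},K_{m,\infty})=0$, and Step 2 gives $K_{m,\infty}(a_n,a_n)=0$ for all $m$ and $n$. By Lemma~\ref{lem.bary}, $K^c_t(x_{n,t},x_{n,t})\to0$ while $\|K^c_t\|$ stays bounded. Cauchy--Schwarz yields $\|K^c_t(x_{n,t},\cdot)\|\to0$ for each $n$, and (\ref{eq.bound}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.grid}]
Steps 1 and 2 and the preceding argument are deterministic. They use only properties (a) and (b) of Lemma~\ref{lem.local}, for some limiting mean and kernel. We check these properties for (\ref{eq.reg}), dropping the index $n$.

View $\mu_t$ and $K_t$ as a vector and a matrix indexed by $\X_D$. The warm-up matrix $K_0$ is nonsingular, since finitely many noisy observations at fixed points cannot determine a linear combination of values of $f$ that has positive prior variance. Let $\Lambda_t$ be the diagonal matrix of visit counts in the first $t$ iterations, divided by $\sigma^2$. Let $\bar y_t$ be the vector of the corresponding sample means, with entry $0$ at unvisited points. In precision form, (\ref{eq.reg}) reads $K_t=(K_0^{-1}+\Lambda_t)^{-1}$ and $\mu_t=K_t(K_0^{-1}\mu_0+\Lambda_t\bar y_t)$. Therefore
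\begin{equation}\label{eq.grid}
K_t\Lambda_t=I-K_tK_0^{-1},\qquad \mu_t=\bar y_t+K_tK_0^{-1}(\mu_0-\bar y_t).
\end{equation}
The matrices $K_t$ decrease in the positive semidefinite order, so they converge. At a point $a$ visited infinitely often, $\bar y_t(a)\to f(a)$ a.s., by the averaging argument in the proof of Lemma~\ref{lem.local}(b). The other entries of $\bar y_t$ are eventually constant. Hence $\mu_t$ converges, which gives (a). By (\ref{eq.grid}), $K_t\Lambda_t$ is bounded, so column $a$ of $K_t$ tends to zero whenever $\Lambda_t(a,a)\to\infty$. This gives (b).

It follows that $K_t\to0$ a.s. Then $K_t\Lambda_t\to I$ by (\ref{eq.grid}), which forces every diagonal entry of $\Lambda_t$ to diverge. So $\bar y_t\to f$, and thus $\mu_t\to f$ on $\X_D$, for every agent. The last display of Step 3 gives $f(\hat x_T)\to\max_{\X_D}f$. Since $\X_D$ is finite, equality holds for all large $T$.
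\end{proof}

\end{document}
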